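# How Much of the Prefix Must a Trust Region Remember? Worst-Case Rates for LLM Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust regions for LLM reinforcement learning range from uniform token thresholds to position schedules and cumulative prefix budgets. They are usually compared through upper bounds on the surrogate error, which cannot show that one design learns faster than another. We prove upper and lower bounds on learning speed itself. Our model has binary rewards, tabular policies and responses of length $T$. The trust region is a hard constraint that reads neither prompt nor reward, and a worst-case solver maximizes the token-level surrogate up to a small inverse-polynomial error.

If the constraint inspects $W$ consecutive tokens at a time, raising the success rate from $[1/3,2/3]$ to $3/4$ takes $\widetilde\Theta(\sqrt{T/W})$ rollout rounds. The lower bound allows any statistic, any position schedule and any retuning between rounds. A uniform ratio clip on blocks attains it. Constraints built from token-level total variation (TV) need $\Omega(\sqrt T)$ rounds even if they use the whole prefix, whereas a cumulative KL budget needs $O(1)$.

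We also determine, up to constants, the largest improvement that one update can guarantee. For TV it is $T^{-2}$ with position schedules, $T^{-1}$ with convex prefix budgets and $T^{-2/3}$ with arbitrary prefix rules. For KL it is $T^{-3/4}$ with position schedules and a constant with a prefix budget.

## 1 Introduction

Reinforcement learning with verifiable rewards proceeds in rounds. A rollout policy $\mu$ generates responses, and a new policy $\pi$ is fitted to a token-level surrogate inside a trust region around $\mu$ (Schulman et al., 2015, 2017). Rollouts are expensive, so a trust region should allow as much reliable progress per round as possible.

PPO limits each token's likelihood ratio, and DPPO limits each token's divergence (Qi et al., 2026). Mao et al. (2026) argue that such uniform limits are suboptimal for autoregressive models. Their method, CPPO, tightens the limit at early positions and adds a TV budget that is spent along the prefix. They support this design with experiments and with a smaller upper bound on the surrogate error.

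A smaller error bound does not settle the matter, because shrinking a region reduces the available gain along with the error. Three questions remain. Are uniform token-level trust regions slower, however they are tuned? If so, is the remedy position dependence or prefix dependence? How much can the best design gain?

We study these questions in the worst case by bounding true reward improvement over whole classes of trust regions. Table 1 shows the number of rounds needed.

| Statistic | One token at a time | Whole prefix |
|---|---|---|
| TV only | $\widetilde\Theta(T)$ | $\Omega(\sqrt T)$ and $O(T^{2/3})$ |
| Any | $\Theta(\sqrt{T/\log T})$ | $\Theta(1)$ |

*Table 1: Worst-case rollout rounds in the model of Section 2, for solver accuracy $T^{-b}$ with fixed $b>4$.*

Within that model, our contributions are the following.

- We show that prefix dependence is necessary for horizon-free learning, and we quantify how much is needed (Theorem 1). Among rules that test tokens separately, nothing beats a uniform ratio clip by more than a constant factor.
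- We show that prefix dependence is not sufficient. No TV rule is horizon-free, while a plain KL budget is (Theorem 2).
- We find the optimal one-update guarantee for uniform, position-dependent, convex and arbitrary rules, under both TV and KL (Theorem 3). By this measure, CPPO's prefix budget gains a factor of order $T$, and its position weights gain at most a constant.

## 2 Preliminaries

### 2.1 The token-level surrogate

A *task* consists of a distribution on finitely many prompts $x$, a finite set of admissible tokens at each state $s_t=(x,y_{<t})$ for $t\le T$, and a reward $R(x,y)\in\{0,1\}$. A position with only one admissible token is *forced*. Policies are tabular and have common support: every admissible token has positive probability.

Let $J_x(\pi)$ be the success probability on prompt $x$, and let $J=\mathbb E_xJ_x$. An *instance* is a task together with a policy $\mu$ such that $J_x(\mu)\in[1/3,2/3]$ for every $x$.

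For a rollout policy $\mu$, write

$$
V(s)=\mathbb E_\mu[R\mid s],\qquad A(s,a)=V(sa)-V(s),\qquad \bar A_\pi(s)=\sum_a\pi(a\mid s)A(s,a).
$$

Let $\rho_t=\pi(y_t\mid s_t)/\mu(y_t\mid s_t)$ and $\rho_{a:b}=\prod_{t=a}^b\rho_t$. Let $\mu^{t\to\pi}$ follow $\pi$ at position $t$ and $\mu$ elsewhere. The surrogate is

$$
L(\pi)=\mathbb E_\mu\Big[R\sum_t(\rho_t-1)\Big]=\mathbb E_\mu\sum_t\bar A_\pi(s_t)=\sum_t\big(J(\mu^{t\to\pi})-J(\mu)\big).\tag{1}
$$

Telescoping $V$ gives the performance difference identity of Kakade and Langford (2002):

$$
J(\pi)-J(\mu)=\mathbb E_\pi\sum_t\bar A_\pi(s_t).\tag{2}
$$

### 2.2 Trust-region rules

A *rule* is a test on the sequence $\big(\mu(\cdot\mid s_t),\pi(\cdot\mid s_t),y_t\big)_{t\le T}$ that passes whenever $\pi=\mu$ along the response. A policy is *feasible* if every response to every prompt passes.

**Memory.** A rule has *memory $W$* if it is a conjunction of tests, each reading at most $W$ consecutive terms. The tests may vary with position. Memory one includes ratio clips, divergence thresholds and entropy-dependent thresholds. Every rule has memory $T$.

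**Divergence rules.** Let $D_t$ be the TV distance between the two next-token distributions at $s_t$, or the divergence $\mathrm{KL}(\mu(\cdot\mid s_t)\,\|\,\pi(\cdot\mid s_t))$. A *TV rule* or *KL rule* requires $(D_1,\dots,D_T)\in\mathcal S$. Here $\mathcal S\subset[0,\infty)^T$ is nonempty, compact and closed under decreasing coordinates. The rule is

- a *schedule* if $\mathcal S=\prod_t[0,\ell_t]$;
- *uniform* if it is a schedule with all $\ell_t$ equal;
- *convex* if $\mathcal S$ is convex.

For fixed weights and thresholds, the CPPO constraints

$$
w_tD_t\le\delta,\qquad \sum_{j\le t}w_jD_j\le\delta+\delta_b\sum_{j<t}w_j\qquad(t\le T)\tag{3}
$$

form a convex TV rule. The maximum and average criteria of Li et al. (2025) form convex KL rules.

### 2.3 Two measures of progress

Let $L^*$ be the supremum of $L$ over feasible policies. An *$\epsilon$-step* is a feasible $\pi$ with $L(\pi)\ge L^*-\epsilon$. This is the approximate greedy oracle of Kakade and Langford (2002), restricted to a trust region. Fix a class $\mathcal C$ of rules.

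**Round complexity.** In each round, a trainer chooses a rule in $\mathcal C$ and takes any policy obtained so far as the rollout policy. A solver then returns an arbitrary $\epsilon$-step. Let $N(\mathcal C,\epsilon)$ be the least number of rounds within which the trainer can force $J\ge3/4$ on every instance.

The trainer knows the task and all previous policies, so it can retune thresholds, reject steps and restore checkpoints. Our upper bounds use none of this knowledge. They fix their rules in advance and accept every step.

**Guaranteed improvement.** The *guarantee* of a rule is the infimum of $J(\pi)-J(\mu)$ over all instances and all $\epsilon$-steps. Let $G(\mathcal C,\epsilon)$ be the supremum of the guarantee over $\mathcal C$.

Below, $c$ and $C$ are positive universal constants whose values may change from line to line.

## 3 Rates for Token-Level and Prefix Trust Regions

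### 3.1 Memory of the prefix

**Theorem 1 (Memory and round complexity).** *Let $1\le W\le T$, $n=\lceil T/W\rceil$ and $0<\epsilon\le cn^{-4}$. Then*

$$
c\sqrt{\frac n{\log(1/\epsilon)}}\;\le\;N(\text{memory }W,\epsilon)\;\le\;C\left(\sqrt{\frac n{\log(1/\epsilon)}}+\log 2n\right).
$$

*The upper bound is attained by dividing the response into blocks of length $W$ and requiring $\big|\prod_{t\in\text{block}}\rho_t-1\big|\le\eta$, with the same $\eta$ for all blocks and rounds. For $W=1$, the term $\log2n$ can be replaced by $1$.*

All proofs are in Appendix B. For $W=T$, a constant number of rounds suffices at constant accuracy. For $W=1$, a constant number of rounds requires accuracy $e^{-\Omega(T)}$.

**Why tokens cannot be tested separately.** In the hard task, the prompt selects one decisive position. A rule of memory one cannot recognize that position, so it must give irrelevant tokens the same freedom. If this freedom is small, the decisive token moves slowly. If it is large, the irrelevant tokens carry the response to prefixes that the rollout policy almost never visits, and the solver may leave the decisive token unchanged there. A shared budget removes the dilemma, because moving an irrelevant token then costs surrogate value.

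### 3.2 Choice of divergence

**Theorem 2 (TV and KL round complexity).** *For $T\ge C$ and $0<\epsilon\le c/T$,*

$$
\frac{cT}{\log(1/\epsilon)}\le N(\text{TV schedules},\epsilon)\le T,
\qquad
\frac{\sqrt T}8\le N(\text{TV rules},\epsilon)\le CT^{2/3}.
$$

*In contrast, there is a universal $\kappa_0>0$ such that the KL rule $\sum_tD_t\le\kappa_0$ needs at most $C$ rounds, for every $T$ and every $\epsilon\le c$.*

**Why a TV budget is not enough.** TV charges the same amount for moving mass to a common token as for moving it to an equally good rare synonym. The second move leads to a prefix that the rollout policy has hardly visited. The solver can therefore limit each round to one useful substitution per response, and a majority reward needs about $\sqrt T$ substitutions. This construction uses only $O(\sqrt T)$ distinct tokens.

### 3.3 Guaranteed improvement of one update

**Theorem 3 (Optimal guarantees).** *Let $T\ge C$. For each class $\mathcal C$ in the table, with entry $a$, and every $0<\epsilon\le ca$, we have $ca\le G(\mathcal C,\epsilon)\le Ca$.*

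| Divergence | Uniform | Schedule | Convex | Arbitrary |
|---|---|---|---|---|
| TV | $T^{-2}$ | $T^{-2}$ | $T^{-1}$ | $T^{-2/3}$ |
| KL | $T^{-3/4}$ | $T^{-3/4}$ | $1$ | $1$ |

**Position weights and prefix budgets.** The first two columns agree, so position schedules improve only constants. The convex TV entry is attained by (3) with $w_t\equiv1$, $\delta_b=0$ and $\delta\asymp T^{-1/2}$. The CPPO family therefore contains a rule that improves on every TV schedule by a factor of order $T$. Up to constants, no convex TV rule does better.

**The initial slack matters.** Mao et al. treat the additive $\delta$ in the prefix constraint (3) as an implementation detail. Their main theorem instead uses $\sum_{j\le t}w_jD_j\le\delta_b\sum_{j\le t}w_j$. With their weights, that version has guarantee only $O(T^{-2})$ (Appendix B.5). The slack is what makes the gain of order $T$ possible.

**The best TV rule is not convex.** The rate $T^{-2/3}$ is attained by letting each response either spend a total budget of order $T^{-1/3}$ or change one next-token distribution without limit.

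## 4 Conclusion

In this model, a horizon-free trust region must couple tokens across long stretches of the response, and it must measure more than token-level TV. A cumulative KL budget meets both requirements. Position schedules cannot replace the budget.

These are worst-case statements about hard constraints and exact divergences. They do not describe gradient masks, line searches or typical optimizers, and we have not optimized the constants. One polynomial gap remains: we place the round complexity of arbitrary TV rules only between $\sqrt T$ and $T^{2/3}$.

## Appendix A: Related Work

**Surrogate-error bounds.** The closest works are Li et al. (2025), Qi et al. (2026) and Mao et al. (2026). They bound the surrogate error using maximum, average and prefix divergences. Their bounds are sufficient conditions for improvement and do not limit what other trust regions can achieve. To our knowledge, the lower bounds over classes of rules and the matching rates given here are new.

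**Other objectives and convergence results.** C. Li et al. (2026), Ren et al. (2026) and Yoon et al. (2026) change the objective using prefix, turn or multi-step ratios. We keep the objective (1) and vary only the constraint. Bai et al. (2026) assume a pathwise budget on second moments of log ratios in a finite-sample analysis. Shani et al. (2020) prove convergence rates for a mirror-descent form of TRPO. Lazić et al. (2021) prove a regret lower bound for TRPO with noisy advantages in a bandit, where response length plays no role.

**Borrowed techniques.** The logarithmic lower bound behind our short KL-budget argument is known (Dayan and Hinton, 1997; Le Roux, 2016). Compounding errors and position-by-position training appear in Ross and Bagnell (2010). Three ideas come from collective coin flipping:

- the resistance of majority to a few substitutions (Lichtenstein et al., 1989);
- intervening at one large martingale jump (Cleve and Impagliazzo, 1993; Khorasgani et al., 2019);
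- tilting each step in proportion to its advantage (see Haitner and Karidi-Heller, 2020).

## Appendix B: Full Proofs

Sections B.1–B.5 prove the impossibility results. Sections B.6–B.9 analyze the rules that attain the rates.

### B.1 Removing zero probabilities

For divergence rules, it is convenient to construct policies that have zero probabilities. We then define $L$ by the last expression in (1), and we take $L^*$ over policies that may also have zeros. For a policy $\nu$, let $\nu^\alpha$ mix each conditional with the uniform distribution, giving the latter weight $\alpha$.

**Lemma 4.** *Fix a TV or KL rule, and let $\pi$ be an $\epsilon$-step from $\mu$, where $\epsilon\ge0$. Then $\pi^\alpha$ is an $(\epsilon+o(1))$-step from $\mu^\alpha$ as $\alpha\to0$. For a TV rule, the $o(1)$ term is at most $4T^2\alpha$. Also, $|J(\nu^\alpha)-J(\nu)|\le T\alpha$.*

*Proof.* By joint convexity, mixing does not increase any $D_t$, so $\pi^\alpha$ is feasible. Changing every conditional by at most $\alpha$ in TV changes $J$ by at most $T\alpha$. By (1), doing this to both policies changes $L$ by at most $2T^2\alpha$.

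It remains to bound the new optimum. For TV, a policy feasible for $\mu^\alpha$ becomes feasible for $\mu$ after each conditional is moved toward $\mu$ by at most $\alpha$. So $L^*$ rises by at most $2T^2\alpha$. For KL, every limit point of policies feasible for $\mu^\alpha$ is feasible for $\mu$, by lower semicontinuity of KL and the assumptions on $\mathcal S$. Compactness then shows that $L^*$ rises by at most $o(1)$. ∎

### B.2 Lower bounds for limited memory

In the *position task*, the prompt $x$ is uniform on $\{1,\dots,n\}$, responses lie in $\{0,\dots,m\}^n$, and $R=\mathbf 1\{y_x\ne0\}$. A rule of memory one requires

$$
\pi(\cdot\mid s)\in\mathcal B_i(\mu(\cdot\mid s))
$$

at each state $s$ in position $i$, for some sets $\mathcal B_i(p)\ni p$.

For distributions $p=(p_1,\dots,p_n)$, let $P_p$ be their product. Let $P_p^i$ be the same law with coordinate $i$ set to zero. A set of responses is *decreasing* if it is closed under lowering tokens. We call $\mu$ *$\kappa$-close to $p$* if there is a decreasing set $E$ such that

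1. $\mu(\cdot\mid x,y_{<i})=p_i$ for all $x$, all $i$ and all $y\notin E$;
2. $P^i_p(E)\le\kappa$ for all $i$.

In that case $P_p(E)\le\kappa$, and $\mu(\cdot\mid x)$ agrees with $P_p$ outside $E$. Hence

$$
J(\mu)\le\frac1n\sum_i(1-p_i(0))+\kappa.\tag{4}
$$

**Lemma 5.** *Let $\mu$ be $\kappa$-close to $p$. For each $i$, let $q_i\in\mathcal B_i(p_i)$ stochastically dominate $p_i$, with $q_i(0)$ within $\gamma$ of its infimum over $\mathcal B_i(p_i)$. Let $F$ be a decreasing event determined by $y_{\le\tau}$. Suppose that either $\tau=n$ and $F=\emptyset$, or*

$$
P_p(F)\ge1-\gamma\quad\text{and}\quad P_q^i(F)\le\gamma\ \text{ for all }i.\tag{5}
$$

*Then some $6n(\kappa+\gamma)$-step from $\mu$ is $(\kappa+\gamma)$-close to $p'=(q_1,\dots,q_\tau,p_{\tau+1},\dots,p_n)$.*

*Proof.* At a state $s$ in position $i$, set $\pi(\cdot\mid s)=q_i$ if $\mu(\cdot\mid s)=p_i$ and either $i\le\tau$ or $F$ has occurred. Keep $\mu$ at all other states. This policy is feasible.

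Along any response outside $E\cup F$, its conditionals are $p'$. Stochastic domination gives $P^i_{p'}(E)\le\kappa$, and $P^i_{p'}(F)=P^i_q(F)\le\gamma$. This proves closeness.

Now let $\pi'$ be any policy. For each prompt, the laws $\mu^{i\to\pi'}$ and $P_p^{i\to\pi'}$ agree outside $E$. The second gives $E$ probability at most $P_p^i(E)\le\kappa$, since $E$ is decreasing and the other coordinates keep their product law. The two laws are therefore within $\kappa$ in TV. Under a product policy, only position $x$ affects the reward. Thus (1) gives

$$
\Big|L(\pi')-\frac1n\sum_x\big(p_x(0)-\mathbb E_{P_p}\pi'(0\mid x,y_{<x})\big)\Big|\le2n\kappa.
$$

If $\pi'$ is feasible, the expectation is at least $q_x(0)-\gamma-\kappa$. For $\pi'=\pi$, it is at most $q_x(0)+\gamma+\kappa$. Therefore $L^*-L(\pi)\le4n\kappa+2(\kappa+\gamma)$. ∎

In both applications, we start from independent fair bits and put

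$$
\gamma=\frac{\epsilon}{12n^2},\qquad\Lambda=4+2\log(1/\gamma).
$$

Under the hypotheses of the theorems, $\Lambda\le C\log(1/\epsilon)$. During the first $n$ rounds, every policy produced by Lemma 5 is $n\gamma$-close to a product and is an $\epsilon/2$-step. This holds whichever earlier policy the trainer selects.

**Lower bound in Theorem 1.** Take $m=1$. Place the $n$ bits at positions $1,W+1,2W+1,\dots$, and force all other positions. A window of length $W$ contains at most one bit. Every rule of memory $W$ therefore acts on the bits as a rule of memory one. All policies in this construction have full support.

Since $p_i\in\mathcal B_i(p_i)$, we can choose $q_i$ as in Lemma 5. Let $d_i=q_i(1)-p_i(1)\ge0$. If $\sum_id_i^2<\Lambda$, take $\tau=n$ and $F=\emptyset$. Otherwise, let $\tau$ be the first index with $S:=\sum_{i\le\tau}d_i^2\ge\Lambda$, and set

$$
F=\Big\{y:\sum_{i\le\tau}d_i\,(y_i-p_i(1))\le S/2\Big\}.
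$$

This event is decreasing. The sum has mean zero under $P_p$ and mean at least $S-1$ under each $P_q^i$. Hoeffding's inequality bounds both error probabilities in (5) by

$$
\exp\big(-2(S/2-1)^2/S\big)\le e^{2-S/2}\le\gamma.
$$

In either case, Cauchy–Schwarz gives $\sum_{i\le\tau}d_i\le\sqrt{n(\Lambda+1)}$. By (4), every policy obtained in $K\le n$ rounds satisfies

$$
J\le\frac12+K\sqrt{\frac{\Lambda+1}n}+\frac1{12}.
$$

Reaching $3/4$ thus requires $K\ge\frac16\sqrt{n/(\Lambda+1)}$. ∎

**Lower bound for TV schedules in Theorem 2.** Take $n=T$ and $m=T+1$. We may assume $\ell_i\le1$. Before round $k$, all mass lies on tokens at most $k$. Form $q_i$ by moving the lowest $\ell_i$ units of mass of $p_i$ to token $k+1$. Then $q_i$ dominates $p_i$ and minimizes $q_i(0)$.

If $\sum_i\ell_i<\Lambda$, take $\tau=n$ and $F=\emptyset$. Otherwise, let $\tau$ be the first index with $\sum_{i\le\tau}\ell_i\ge\Lambda$, and let $F=\{y_i\le k\text{ for all }i\le\tau\}$. Then $P_p(F)=1$ and $P_q^i(F)\le e^{1-\Lambda}\le\gamma$.

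Each round lowers $\sum_ip_i(0)$ by at most $\Lambda+1$. After $K\le T$ rounds, (4) gives

$$
J\le\frac12+\frac{K(\Lambda+1)}T+\frac1{12}.
$$

The solver maintains these policies internally and returns their smoothed versions with $\alpha=\epsilon/(8T^2)$. The initial policy is smoothed in the same way. By Lemma 4, the returned policies are $\epsilon$-steps, and $J$ changes by less than $1/12$. Hence $K\ge T/(12(\Lambda+1))$. ∎

### B.3 Lower bound for arbitrary TV rules

Let $K=\lfloor\sqrt T/8\rfloor$. Use one prompt and an odd number $m\in\{T-1,T\}$ of unforced positions. The tokens are $0$, $1$ and the synonyms $1_1,\dots,1_K$. A response succeeds if more than $m/2$ of these positions are nonzero and no synonym occurs twice. The initial policy draws fair bits from $\{0,1\}$.

Let $\phi_k$ rewrite every $1_j$ with $j\ge k$ as $1$. We maintain that each policy $\mu$ available in round $k$ satisfies, at every state,

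1. $\mu(1_j\mid s)=0$ for $j\ge k$;
2. $\mu(\cdot\mid s)=\mu(\cdot\mid\phi_ks)$;
3. $\mu(1\mid s)\le1/2$.

These conditions hold initially, and they weaken as $k$ grows.

Given the rule of round $k$, take an exact maximizer $\pi^*$, which exists by compactness. Consider a state with $s=\phi_ks$. By conditions 1 and 2, the tokens $1,1_k,\dots,1_K$ have equal advantage there. Let $w$ be their total mass under $\pi^*$. Redistribute it by giving $\min\{w,\mu(1\mid s)\}$ to $1$ and the remainder to $1_k$. This preserves $\bar A_{\pi^*}(s)$ and does not increase the TV distance from $\mu(\cdot\mid s)$. Call the result $\pi(\cdot\mid s)$, and extend it to all states by $\pi(\cdot\mid s)=\pi(\cdot\mid\phi_ks)$.

The divergences of $\pi$ along $y$ are at most those of $\pi^*$ along $\phi_ky$, so $\pi$ is feasible. Since $\mu$ visits only states fixed by $\phi_k$, we have $L(\pi)=L^*$. The policy $\pi$ satisfies conditions 1–3 for round $k+1$.

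A successful response contains more than $m/2-K$ copies of the plain token $1$. By condition 3, their number is stochastically dominated by $\mathrm{Bin}(m,1/2)$. Each atom of this law is at most $1/\sqrt{m+1}\le1/\sqrt T$. Every policy obtained in $K$ rounds therefore has

$$
J\le\frac12+\frac K{\sqrt T}\le\frac58.
$$

Smoothing with $\alpha=\epsilon/(4T^2)$ gives full-support $\epsilon$-steps with $J<3/4$. Hence $N\ge K+1\ge\sqrt T/8$. ∎

### B.4 One update under arbitrary and convex TV rules

In this section and the next, fix a rule whose guarantee $g$ is positive, since otherwise there is nothing to prove. All tasks have one prompt, and positions that are not mentioned are forced. If $J(\mu)=1/2$ and $\pi$ is an exact maximizer, possibly with zeros, then Lemma 4 gives

$$
g\le J(\pi)-\tfrac12.
$$

We use one elementary fact. Let $U$ be a sum of independent Bernoulli variables with means $d_t\le r\le1/2$ and total mean $M$. Then

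$$
\Pr(U\le1)>\tfrac12\quad\Longrightarrow\quad M<4\ \text{ and }\ \Pr(U\ge2)\ge cM(M-r).\tag{6}
$$

The first conclusion follows from Chebyshev's inequality. The second follows from $\Pr(U=2)\ge e^{-2M}\sum_{i<j}d_id_j$.

**Lemma 6.** *Consider a TV rule $\mathcal S$ and a set $I$ of $m$ positions. Let $r\le1/2$ and $k$ satisfy $\Pr(\mathrm{Bin}(m,r)\le k)=1/2$. Put*

$$
h=\Pr(\mathrm{Bin}(m-1,r)=k),\qquad M=\max\Big\{\sum_{t\in I}d_t:\ d\in\mathcal S,\ d_t\le r\text{ for all }t\Big\}.
$$

*Then $g\le hM$, $M<4$ and $M\le r+Ch$.*

*Proof.* On $I$, admit the tokens $0,1,\star$. A response succeeds if it has at most $k$ zeros and at most one star. The policy $\mu$ emits $0$ with probability $r$ and $1$ otherwise.

Let $\mathcal E$ be the event that the first $m-1$ positions of $I$ contain exactly $k$ zeros. At every state in $I$ that $\mu$ can reach,

$$
V(s\star)=V(s1),\qquad V(s1)-V(s0)=\Pr_\mu(\mathcal E\mid s).
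$$

Indeed, at the $j$th position of $I$, both sides of the second identity equal the probability that $m-j$ further draws bring the number of zeros to $k$. Every feasible $\pi'$ therefore satisfies

$$
L(\pi')\le\mathbb E_\mu\Big[\mathbf 1_{\mathcal E}\sum_{t\in I}\min(D_t,r)\Big]\le hM.\tag{7}
$$

Let $d$ attain $M$. Let $\pi$ emit a star with probability $d_t$ at each $t\in I$. It takes this mass from token $0$ until the first star occurs, and proportionally from $\mu$ afterwards. Its divergences are $d_t$, and it attains $hM$ in (7). Its number of stars $U$ is a sum of independent Bernoulli variables with means $d_t$.

Let $\bar\pi$ follow $\pi$ through the first star and $\mu$ afterwards. Star-free prefixes are no more likely under $\bar\pi$ than under $\mu$. Also, $\bar A_{\bar\pi}$ is nonnegative on these prefixes and zero elsewhere. So (2) gives $J(\bar\pi)\le1/2+hM$.

We can sample from $\pi$ by sampling from $\bar\pi$ and then independently overwriting each token after the first star with a star, with probability $d_t$. Any overwrite makes the reward zero. Given the position of the first star, the tokens of $\bar\pi$ are independent, and each is zero with probability at most $r$. The response before overwriting thus succeeds with probability at least $1/2$. It follows that

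$$
J(\pi)\le\min\Big\{\Pr(U\le1),\ \frac12+hM-\frac12\Pr(U\ge2)\Big\}.
$$

Since $0<g\le J(\pi)-1/2$, the three claims follow from (6). ∎

**Arbitrary TV rules.** Take $m=T$ and $k=\lfloor T^{2/3}\rfloor$, and choose $r$ by continuity. A median lies within one standard deviation of the mean, so $r\asymp T^{-1/3}$. The standard bound on binomial atoms gives $h\le C/\sqrt{Tr}\le CT^{-1/3}$. By Lemma 6,

$$
g\le h(r+Ch)\le CT^{-2/3}.\qquad\blacksquare
$$

**Convex TV rules.** Let $m$ be the largest odd integer at most $T/2$. Let $I_1$ be the first $m$ positions and $I_2$ the next $m$. Apply Lemma 6 to each, with $r=1/2$ and $k=(m-1)/2$. Then $h\asymp T^{-1/2}$, and the two maxima satisfy $0<g\le hM_i$ and $M_i<4$. It suffices to prove $M_1\le Ch$.

The planar set

$$
Q=\Big\{\Big(\sum_{I_1}d_t,\sum_{I_2}d_t\Big):d\in\mathcal S,\ d_t\le\tfrac12\text{ on }I_2\Big\}
$$

is compact, convex and closed under decreasing coordinates. It contains $(M_1,0)$ and $(0,M_2)$. Put $X=M_1/2$, and let $Y$ be maximal with $(X,Y)\in Q$. Then $M_2/2\le Y\le M_2$.

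A supporting line gives $\nu\ge0$ such that $(X,Y)$ maximizes $\nu X'+Y'$ over $(X',Y')\in Q$. Comparison with $(2X,0)$ gives $\nu X\le Y$. Put $w=h\nu$. If $w>1/2$, then $X<8h$ and we are done.

Otherwise, extend the task of Lemma 6 on $I_2$ by admitting $1$ and $\star$ on $I_1$. Stars on $I_1$ count toward the limit of one. On $I_1$, the policy $\mu$ always emits $1$. If a star has occurred in $I_1$, it uses biased bits on $I_2$ that give at most $k$ zeros with probability $1/2+w$. A first star in $I_1$ therefore has advantage $w$.

Suppose a feasible policy has total divergence $X'$ on $I_1$ along the all-ones prefix. It gains $wX'$ there. By the first inequality in (7), it gains at most $h(Y+\nu(X-X'))$ on $I_2$. Hence $L^*\le wX+hY$.

Take $d$ realizing $(X,Y)$. Let $\pi$ emit stars with probabilities $d_t$ on $I_1$ and act as in Lemma 6 on $I_2$. It attains $wX+hY$, so it is an exact maximizer.

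A star occurs in $I_1$ with probability between $1-e^{-X}$ and $X$. Without such a star, $\pi$ succeeds with probability at most $1/2+hY$. With one, it succeeds with probability at most $(1/2+w)e^{-Y}$. Since $X,Y<4$,

$$
0<g\le hY+wX-\tfrac12(1-e^{-X})(1-e^{-Y})\le2hY-cXY.
$$

Thus $X\le Ch$, and $g\le2hX\le C/T$. ∎

### B.5 One update under schedules

**TV schedules.** Let $t_0$ have the smallest cap, and put $\ell=\min(\ell_{t_0},1/2)$. At $t_0$, the policy $\mu$ draws a fair bit. Every other position admits $1$ and $\star$, and $\mu$ emits $1$ there. A response succeeds if $y_{t_0}=1$ and it has at most one star.

At states that $\mu$ can reach, only position $t_0$ has nonzero advantages. One exact maximizer therefore raises $\Pr(y_{t_0}=1)$ by $\ell$ and emits stars with probability $\ell$ elsewhere. Its success probability is $(1/2+\ell)\Pr(U\le1)$, where $U\sim\mathrm{Bin}(T-1,\ell)$. By (6),

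$$
g\le\ell-cT^2\ell^2\le CT^{-2}.\qquad\blacksquare
$$

This argument uses only that $\mathcal S$ contains a constant vector that maximizes some coordinate over $\mathcal S$. The slack-free CPPO region with $w_1=1\ge w_t$ has this property, at the first coordinate and with constant value $\min(\delta,\delta_b)$. This proves the claim in Section 3.3.

**KL schedules.** Let $m$ be the largest odd integer at most $T/2-1$. Let $I_1$ be the first $m$ positions and $I_2$ the next $m+1$. Let $\delta_i$ be the smallest cap on $I_i$, and let $t_0\in I_2$ attain $\delta_2$.

Under the cap $\delta_i$, the probability of a fair bit can move by at most $b_i=\frac12\sqrt{1-e^{-2\delta_i}}$. Rewarding that bit alone gives

$$
0<g\le b_i\le\sqrt{\delta_i/2}.\tag{8}
$$

Next, use the preceding star task on $I_2$, with shift $b_2$ and star probability $\min(1/2,1-e^{-\delta_2})$. This policy is a feasible exact maximizer, so (6) gives $\delta_2\le C/T$.

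Finally, admit $1$ and $\star$ on $I_1$, where $\mu$ emits $1$, and use fair bits on $I_2$. The reward is $y_{t_0}$ if there is no star. Otherwise it is the majority of the other $m$ bits of $I_2$. Again, only $t_0$ has nonzero advantages at reachable states. One exact maximizer emits stars with probability $1-e^{-\delta_1}$ on $I_1$, raises the bit at $t_0$ by $b_2$, and lowers the other bits by $b_2$.

For $p\in[1/2-b_2,1/2]$, the success probability of majority has derivative

$$
m\binom{m-1}{(m-1)/2}\big(p(1-p)\big)^{(m-1)/2}\ge c\sqrt m\,e^{-m\delta_2}\ge c\sqrt T.
$$

Consequently,

$$
0<g\le b_2\Big(1-c\sqrt T\,(1-e^{-m\delta_1})\Big).
$$

This forces $\delta_1\le CT^{-3/2}$, and (8) gives $g\le CT^{-3/4}$. ∎

### B.6 From one update to many

Put $\beta=10^{-5}$ and $v_x=J_x(\mu)(1-J_x(\mu))$. A rule has *speed* $a\in(0,1]$ at accuracy $\epsilon$ if every $\epsilon$-step, from every policy $\mu$, satisfies

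$$
J_x(\pi)-J_x(\mu)\ge a(v_x-\beta)-\omega_x
$$

for some $\omega_x\ge0$ with $\mathbb E_x\omega_x\le\beta a$.

**Lemma 7.** *A rule of speed $a$ has guarantee at least $a/5$. It reaches $J\ge3/4$ on every instance in $\lceil6/a\rceil$ rounds.*

*Proof.* The first claim follows from $v_x\ge2/9$.

For the second, the map $f(u)=u+au(1-u)$ is increasing and $(1+a)$-Lipschitz on $[0,1]$. Let $u_0=1/3$ and $u_{k+1}=f(u_k)$. Then $1-u_{k+1}\le(1-a/3)(1-u_k)$, so $u_K>0.9$ for $K=\lceil6/a\rceil$.

Let $\mu_k$ be the $k$th policy, and put $z_k=\mathbb E_x(u_k-J_x(\mu_k))_+$. Then $z_0=0$ and $z_{k+1}\le(1+a)z_k+2\beta a$. Hence $z_K\le2\beta e^7<0.03$, and $J(\mu_K)>3/4$. ∎

### B.7 The block ratio clip

We prove the upper bound in Theorem 1. We use Burkholder's (1984) inequality: for $p\ge2$, multiplying the increments of a martingale started at zero by predictable numbers in $[-1,1]$ increases its terminal $L^p$ norm by a factor of at most $p-1$.

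Set

$$
p=2+\log n,\qquad\eta=\min\Big\{\sqrt{\frac{\log(1/\epsilon)}{2n}},\ \frac\beta{100p}\Big\}.
$$

*Step 1: compare the two objectives within a block.* Condition on a state $s$ at the start of a block. Let $X$ be the change in $V$ over the block, and put $m(s)=\mathbb E_\mu|X|$. Let $Z_t$ be the running likelihood ratio within the block, with final value $Z$. The block's true and surrogate gains are

$$
\Gamma_\pi(s)=\mathbb E_\mu[(Z-1)X],\qquad H_\pi(s)=\mathbb E_\mu\Big[X\sum_{t\in\text{block}}(\rho_t-1)\Big].
$$

Since $Z_t$ is a martingale, feasibility gives $|Z_t-1|\le\eta$ throughout the block. Moreover,

$$
Z-1-\sum_t(\rho_t-1)=\sum_t\big(1-Z_{t-1}^{-1}\big)(Z_t-Z_{t-1}).
$$

By Burkholder's inequality, this has $L^p$ norm at most $2p\eta^2$. Hölder's inequality, $|X|\le1$ and $n^{1/p}\le e$ now give

$$
|\Gamma_\pi-H_\pi|\le2p\eta^2m^{1-1/p}\le6p\eta^2\Big(m+\frac1n\Big)\le\frac{\beta\eta}{16}\Big(m+\frac1n\Big).\tag{9}
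$$

*Step 2: bound the true gain.* Let $\omega(s)=\sup_{\pi'}H_{\pi'}(s)-H_\pi(s)$, with the supremum over feasible policies. Then $0\le\omega(s)\le1$, by (9) and $|\Gamma|\le\eta$. Constraints at different block-start states involve disjoint conditionals. An $\epsilon$-step therefore satisfies $\mathbb E_\mu\sum\omega\le\epsilon$, where sums run over the $n$ blocks of a response.

The block density $Z=1+\frac\eta2(\operatorname{sgn}X-\mathbb E_\mu\operatorname{sgn}X)$ is feasible and has true gain $\eta m/2$. Applying (9) to it and to $\pi$ gives

$$
\Gamma_\pi(s)\ge\frac\eta4m(s)-\frac{\beta\eta}{8n}-\omega(s).
$$

Every response has $\sum|X|\ge|R-J_x(\mu)|\ge v_x$. Also, $\mathbb E_\pi[\,|X|\mid s]\le\frac32m(s)$. Summing over blocks under $\pi$ yields

$$
J_x(\pi)-J_x(\mu)\ge\frac\eta6(v_x-\beta)-\mathbb E_\pi\Big[\sum\omega\ \Big|\ x\Big].
$$

*Step 3: transfer the solver's error.* We have $\mathbb E_\mu\rho_{1:T}^2\le(1+\eta^2)^n\le\epsilon^{-1/2}$ and $\mathbb E_\mu(\sum\omega)^2\le n\epsilon$. By Cauchy–Schwarz,

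$$
\mathbb E_\pi\sum\omega\le\sqrt n\,\epsilon^{1/4}.
$$

Since $\eta\ge c/\sqrt n$, this is at most $\beta\eta/6$ when $\epsilon\le cn^{-4}$. The rule thus has speed $\eta/6$, and Lemma 7 gives the bound.

For $W=1$ we have $\Gamma=H$, so the same proof works with $1/2$ in place of $\beta/(100p)$. ∎

### B.8 KL rules

Feasibility is checked separately for each prompt. An $\epsilon$-step therefore has per-prompt suboptimalities $\epsilon_x\ge0$ with mean at most $\epsilon$. In this section and the next, we fix $x$ and write $v=v_x$. Each stated speed $a$ holds whenever $\epsilon\le\beta a/2$. Lemma 7 then gives the corresponding bounds in Theorems 2 and 3.

Let $\sigma_t^2=\mathbb E_\mu[A^2\mid s_t]\le1/4$. Orthogonality of martingale increments gives $\mathbb E_\mu\sum_t\sigma_t^2=v$. Likewise, the expected remaining sum from any state is at most $1/4$.

Put $\chi_t=\mathbf 1\{\sum_{j<t}\sigma_j^2\le1/2\}$. By Markov's inequality, some $\chi_t$ vanishes with probability at most $2v$. Hence

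$$
\sum_t\chi_t\sigma_t^2\le1\ \text{ on every response},\qquad\mathbb E_\mu\sum_t\chi_t\sigma_t^2\ge v/2.\tag{10}
$$

For $\theta\le1/2$, the *tilt* $\mu(1+\theta A)$ at $s_t$ has gain $\bar A=\theta\sigma_t^2$ and TV distance at most $\theta\sigma_t$. Its KL divergence is at most $\theta^2\sigma_t^2$, because $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$. The *stopped tilt* applies it only where $\chi_t=1$.

**Cumulative KL budget.** Require $\sum_tD_t\le\theta^2$. The stopped tilt is feasible, so $L^*\ge\theta v/2$. For any feasible $\pi$, the inequality $z-1\ge\log z$ gives

$$
J(\pi)-J(\mu)\ge\mathbb E_\mu\Big[R\sum_t\log\rho_t\Big]\ge L(\pi)-\mathbb E_\mu\sum_t(\rho_t-1-\log\rho_t)\ge L(\pi)-\theta^2.
$$

Taking $\theta=\beta/2$ gives speed $\theta/2$, independently of $T$. ∎

**Uniform KL threshold.** Require $D_t\le\theta^2$, and put $\kappa=T\theta^2$. Let $\tau$ be the first time at which $\rho_{1:\tau}\notin[1/2,2]$, with $\tau=\infty$ if there is none.

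The function $\varphi(z)=z-1-\log z$ is nonnegative, and it is at least $\max(1,z)/7$ outside $[1/2,2]$. The KL chain rule gives $\mathbb E_\mu\varphi(\rho_{1:\tau\wedge T})\le\kappa$. Thus $\{\tau\le T\}$ has probability at most $7\kappa$ under both $\mu$ and $\pi$.

Let $\bar A^*(s_t)\ge\theta\sigma_t^2$ be the optimal gain at $s_t$. The differences $\bar A^*-\bar A_\pi$ are nonnegative, and their expected sum under $\mu$ is $\epsilon_x$. The terms of (2) with $t\le\tau$ therefore contribute

$$
\mathbb E_\mu\sum_{t\le\tau\wedge T}\rho_{1:t-1}\bar A_\pi(s_t)\ge\frac\theta2\Big(v-\frac{7\kappa}4\Big)-2\epsilon_x.
$$

Given the state after time $\tau$, the remaining terms have expectation equal to the difference between the two policies' success probabilities from that state. By Pinsker's inequality, this difference is at least $-\sqrt\kappa$. So

$$
J(\pi)-J(\mu)\ge\frac\theta2(v-2\kappa)-7\kappa^{3/2}-2\epsilon_x.
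$$

For $\theta=c_0T^{-3/4}$ we have $\kappa\le c_0^2$ and $\kappa^{3/2}=c_0^2\theta$. A small universal $c_0$ gives speed $\theta/2$. ∎

### B.9 TV rules

For $B\le1$, define the TV rule

$$
\mathcal S_B=\Big\{d\in[0,1]^T:\ \sum_td_t\le B,\ \text{ or at most one }d_t\text{ is nonzero}\Big\}.
$$

Every policy feasible for $\mathcal S_B$ satisfies

$$
|J(\pi)-J(\mu)-L(\pi)|\le2B^2.\tag{11}
$$

To prove this, let $V^\pi$ be the value function of $\pi$. The telescoping identity $\rho_{1:T}-1=\sum_t(\rho_t-1)\rho_{t+1:T}$, used as in Qi et al. (2026), gives

$$
J(\pi)-J(\mu)-L(\pi)=\mathbb E_\mu\sum_t(\rho_t-1)\big(V^\pi(s_{t+1})-V(s_{t+1})\big).
$$

Let $\bar D_t$ be the maximum of $\sum_{j>t}D_j$ over continuations of $s_t$. Since $|\bar A_\pi(s_j)|\le D_j$, identity (2) bounds the value difference by $\bar D_t$. The error is therefore at most $2\,\mathbb E_\mu\sum_tD_t\bar D_t$. If $D_t\bar D_t>0$, a maximizing continuation has two nonzero divergences, so $\sum_{j\le t}D_j+\bar D_t\le B$. Hence $\sum_tD_t\bar D_t\le B^2$, which proves (11).

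**Uniform TV threshold.** Require $D_t\le\delta$. The tilt with $\theta=\delta$ gives $L^*\ge\delta v$, and (11) applies with $B=T\delta$. Taking $\delta=\beta/(2T^2)$ gives speed $\delta$. ∎

**Cumulative TV budget.** Require $\sum_tD_t\le B$. By (10) and Cauchy–Schwarz, the stopped tilt with $\theta=B/\sqrt T$ is feasible. Thus $L^*\ge Bv/(2\sqrt T)$. Taking $B=\beta/(4\sqrt T)$ in (11) gives speed $\beta/(8T)$. ∎

**The rule $\mathcal S_B$.** Put $\theta=\sqrt{\beta B/(8T)}$ and $h=\theta/B\ge\theta$. Let $\zeta$ be the first time at which $\max_aA(s_\zeta,a)>\theta$, and let $P=\Pr_\mu(\zeta\le T)$. We use two feasible policies.

The first changes only the distribution at $s_\zeta$, mixing it equally with a best token. It shows that $L^*\ge\theta P/2$.

For the second, put $\psi=A\mathbf 1\{A<-h\}$ and use

$$
\pi=\mu\,\big(1+\theta\chi_t(\psi-\mathbb E_\mu[\psi\mid s_t])\big).
$$

Its divergence at $s_t$ is at most $\theta\chi_t\mathbb E_\mu[\,|\psi|\mid s_t]\le B\chi_t\sigma_t^2$, so it is feasible by (10). Its gain at $s_t$ is $\theta\chi_t\mathbb E_\mu[\psi^2\mid s_t]$.

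For $t<\zeta$, the advantage has mean zero and is at most $\theta$, so $\mathbb E_\mu[\,|A|\mid s_t]\le2\theta$. Therefore $\mathbb E_\mu[\psi^2\mid s_t]\ge\sigma_t^2-2\theta h$. Since $\mathbb E_\mu\sum_{t\ge\zeta}\sigma_t^2\le P/4$ and $2\theta hT=\beta/4$, this policy shows that

$$
L^*\ge\theta\Big(\frac v2-\frac P4-\frac\beta4\Big).
$$

Averaging the two bounds with weights $1/3$ and $2/3$ gives $L^*\ge\frac\theta3(v-\beta/2)$. Take $B=c_0T^{-1/3}$, with $c_0$ small enough that $2B^2\le\beta\theta/6$. By (11), the rule has speed $\theta/3\asymp T^{-2/3}$. ∎

**TV schedules in $T$ rounds.** In round $t$, use cap one at position $t$ and cap zero elsewhere. Let $V$ be the value function of the initial policy. In round $t$, earlier positions are already final and later positions are unchanged. Under the final policy, the nonnegative variable

$$
\max_aV(s_ta)-V(s_{t+1})
$$

therefore has mean at most $\epsilon$, averaged over prompts. This variable is at least $V(s_t)-V(s_{t+1})$. On a failed response, $V$ falls from at least $1/3$ to zero, so these variables sum to at least $1/3$. By Markov's inequality, the failure probability is at most $3T\epsilon\le1/4$. This completes the proofs of Theorems 2 and 3. ∎
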